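# Design-based theory for generalized pairwise comparisons under a comparison budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized pairwise comparisons score every treated unit against every control. When each score is a costly verdict and the outcomes are seen only through such verdicts, most pairs cannot be evaluated. We study the precision that is lost when only $\kappa$ between-arm comparisons per unit, on average, may be chosen adaptively. We work under complete randomization, with a deterministic comparison function taking finitely many values, and let the population grow with $\kappa$ fixed. The benchmark is the optimally calibrated estimator that uses all pairs. We show that the minimax excess risk has exactly four possible behaviors: it is eventually zero, exponentially small, of order $\kappa^{-2}$, or of order $\kappa^{-1}$. Submatrices of the comparison function determine which case occurs. For the Mann–Whitney, single-outcome margin and lexicographic rules on continuous scales, the order is exactly $4^{-\kappa}$. For these rules, whenever the calibrated variance is nondegenerate, seven covariate-guided comparisons per unit give an asymptotically conservative interval that is asymptotically at most 0.4% longer than the all-pairs interval. For the Pareto rule, and for a prioritized rule with a margin, no fixed budget keeps the risk within any constant multiple of the all-pairs variance over all populations.

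## 1 Introduction

Generalized pairwise comparisons measure a treatment effect by asking, for each treated unit and each control, which of the two fared better (Buyse, 2010; Pocock et al., 2012). Chen and Li (2026) developed their design-based theory. They showed that the leading randomization variance depends only on two position-specific average scores per unit. They also found the optimal linear covariate adjustment, extending Lin (2013), and gave a conservative confidence interval. Their theory allows essentially any comparison function, so the function may be a judge who reads two records and returns a verdict. Subjective rankings have been proposed as trial endpoints (Follmann et al., 1992), and verdicts are natural when the outcome is an image or a text. The estimator, however, uses a quadratic number of verdicts.

Evaluating a subset of the pairs is the subject of incomplete U-statistics. Averaging over $\kappa N$ random pairs among $N$ units adds a term of order $1/\kappa$ to the scaled variance (Blom, 1976). Kong and Zheng (2021) did much better by grouping units with similar data, which requires the data to be visible. Davy et al. (2026) applied survey sampling to pairwise losses, and Wang et al. (2026) treated costly unit labels. The preprint arXiv:2612.48333 studies the estimation of all row means of a tournament from few comparisons, and notes that sorting recovers a transitive tournament at a cost of order $N\log N$. In active learning, the benefit of adaptive queries for one classifier from a known class is governed by the Vapnik–Chervonenkis (VC) dimension and the star number (Dasgupta, 2005; Hanneke and Yang, 2015). To our knowledge, the best precision available from a linear number of verdicts has not been determined for a given comparison function, even the Mann–Whitney score.

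Three features make this problem difficult. First, both members of a pair are unknown, so any grouping of units must be paid for from the same budget. Second, each verdict is informative about two units, and a sharp lower bound must account for this. Third, covariate adjustment raises the standard. An error that is negligible beside the unadjusted variance can dominate the calibrated variance. We therefore ask: *how many of the comparisons are needed to retain the precision of optimal calibration, and how does the answer depend on the comparison function?*

We answer these questions for deterministic comparison functions with finitely many values, to first order as $N\to\infty$ with $\kappa$ fixed. Theorem 1 divides all such functions into four types and gives upper and lower bounds on the minimax excess risk for each. The classical order $1/\kappa$ is optimal only when the function contains every two-valued matrix. Theorem 2 identifies the exact order $4^{-\kappa}$ for rules that are monotone in a single ordering and distinguish infinitely many outcomes. Theorem 3 uses the covariates to make the loss for ordered rules a prescribed fraction of the variance target of Chen and Li, in every population. Proposition 2 shows that this is impossible for several common multivariate rules. Theorem 4 supplies confidence intervals.

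## 2 Comparison budgets: A finite-population perspective

### 2.1 Set-up and estimand

A completely randomized experiment assigns $N_a=\pi_aN$ units to arm $a\in\{0,1\}$, and $A_i$ is the arm of unit $i$. The potential outcomes $Y_i(a)$ and covariates $X_i\in\mathbb R^{d_x}$ are fixed. For a comparison function $w$, put $W_{i,j}=w\{Y_i(1),Y_j(0)\}$ and $\mathcal S=\{(i,j):A_i=1,A_j=0\}$. The estimand and its all-pairs estimator are

$$
\lambda=\frac1{N(N-1)}\sum_{i\ne j}W_{i,j},\qquad \widehat\lambda=\frac1{N_1N_0}\sum_{(i,j)\in\mathcal S}W_{i,j}.
$$

The following conditions hold throughout.

**Condition 1.** The proportion $\pi_1$ converges to a point of $(0,1)$, and $d_x\ge0$ is fixed. The covariates are standardized so that $\sum_iX_i=0$ and $N^{-1}\sum_iX_iX_i^\top=I$, and $N^{-1}\sum_i\|X_i\|^4=O(1)$.

**Condition 2.** The function $w$ does not depend on $N$ and takes $L$ values in $[0,1]$, where $2\le L<\infty$. The smallest gap between two values is $\Delta$.

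The position-specific scores of unit $i$ are $u_{1,i}=(N-1)^{-1}\sum_{j\ne i}W_{i,j}$ and $u_{0,i}=(N-1)^{-1}\sum_{j\ne i}W_{j,i}$. Define

$$
\beta_a=\frac1N\sum_iX_iu_{a,i},\qquad e_{a,i}=u_{a,i}-\lambda-X_i^\top\beta_a,\qquad \sigma_a^2=\frac1N\sum_ie_{a,i}^2,
$$

$$
V_\gamma=\frac{\sigma_1^2}{\pi_1}+\frac{\sigma_0^2}{\pi_0},\qquad V^*=V_\gamma-\frac1N\sum_i(e_{1,i}+e_{0,i})^2 .
$$

Let $D$ be the treated minus the control covariate mean. The optimally calibrated estimator is $\widehat\lambda(c^*)=\widehat\lambda-D^\top c^*$, where $c^*=\pi_0\beta_1-\pi_1\beta_0$. This is the coefficient of Chen and Li (2026) up to an immaterial factor $N/(N-1)$.

We use the following consequences of their Proposition 1, Lemma 1 and Theorems 1–3. Both estimators are unbiased, and for every sequence of arrays with entries in $[0,1]$,

$$
N\operatorname{var}\{\widehat\lambda(c^*)\}=V^*+o(1),\qquad N\operatorname{var}(\widehat\lambda)=V^*+\frac{\|c^*\|^2}{\pi_1\pi_0}+o(1)=O(1).\tag{1}
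$$

If $\liminf V^*>0$, then $(N/V^*)^{1/2}\{\widehat\lambda(c^*)-\lambda\}$ is asymptotically standard normal, and their all-pairs interval has half-length $z_{1-\alpha/2}[\{V_\gamma+o_{\mathbb P}(1)\}/N]^{1/2}$. Their convergence hypotheses can be met by passing to subsequences, since the quantities involved are bounded.

A *procedure* knows $w$, the assignment and the covariates, but does not see the outcomes. It selects pairs in $\mathcal S$ one at a time, using earlier verdicts and a random seed, and reads $W_{i,j}$ for each. It then reports an estimate $T$. It has *budget* $\kappa$ if its expected number of comparisons is at most $\kappa N+o(N)$, uniformly over potential outcomes. The minimax excess risk is

$$
\mathcal R_w(\kappa)=\inf\ \limsup_{N\to\infty}\ \sup\ \big\{N\,\mathbb E(T-\lambda)^2-V^*\big\}.
$$

The infimum is over procedures with budget $\kappa$, biased or not, and the supremum is over potential outcomes.

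### 2.2 Types and examples of comparison functions

A matrix *occurs* in $w$ if it equals $\{w(y_k,z_l)\}_{k,l}$ for some outcomes $y_k,z_l$. A *diagonal* is a square matrix with one value $b'$ on its diagonal and another value $b$ elsewhere. We say that $w$:

- is *categorical* if there are only finitely many distinct functions $w(y,\cdot)$;
- has *large diagonals* if diagonals of every order occur;
- is *universal* if, for some $b\ne b'$, every matrix with entries in $\{b,b'\}$ occurs.

Each property is unchanged when the arguments of $w$ are interchanged. For binary $w$, the last two mean infinite star number and infinite VC dimension. Universal functions have large diagonals and categorical functions do not, so Table 1 is a partition.

**Table 1.** The four types, with the rates of Theorem 1.

| Type | Definition | Examples | $\mathcal R_w(\kappa)$ |
|---|---|---|---|
| I | Categorical | Finite ordinal scales | Eventually $0$ |
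| II | Not categorical, no large diagonals | Mann–Whitney, margin, lexicographic | $e^{-\Theta(\kappa)}$ |
| III | Large diagonals, not universal | Pareto, dimension-wise, prioritized with margin | $\Theta(\kappa^{-2})$ |
| IV | Universal | The $z$th binary digit of $y$ | $\Theta(\kappa^{-1})$ |

Call $w$ *ordered* if, for some total preorder on outcomes, it is nondecreasing in its first argument and nonincreasing in its second. Examples are the Mann–Whitney score $1(y>z)+1(y=z)/2$, the margin rule $1(y>z+\delta)$, and the lexicographic rule. An ordered function contains no diagonal of order two, so it is of type I or II.

The type III examples are on $\mathbb R^2$. The outcomes $y_k=(k+1/2,\,1/2-k)$ and $z_l=(l,-l)$ give diagonals for Pareto dominance. They also do so for the dimension-wise rule that averages two Mann–Whitney scores. For the prioritized rule

$$
w(y,z)=1(y^{(1)}>z^{(1)}+\delta)+1(|y^{(1)}-z^{(1)}|\le\delta,\ y^{(2)}>z^{(2)}),\qquad\delta>0,
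$$

take $y_k=(\delta k/K,\,1/2-k)$ and $z_l=(\delta+\delta l/K,\,-l)$ for $k,l\le K$. Each of these rules is determined by a fixed number of coordinate thresholds. It therefore produces only polynomially many score vectors against $n$ opponents and is not universal.

## 3 Calibration with a linear number of comparisons

### 3.1 A class of stratified estimators

All our upper bounds use one construction with three stages. Fix $\rho>0$, and put $m=\lceil N^{1/4}\rceil$ and $\eta=N^{-1/16}$.

*Pilot.* Draw an ordered simple random sample $I_a$ of $m$ units from each arm. Evaluate the $m^2$ scores between the two samples, and call their mean $\overline W$. Define

$$
\widetilde u_{1,i}=\frac1m\sum_{j\in I_0}W_{i,j},\qquad \widetilde u_{0,j}=\frac1m\sum_{i\in I_1}W_{i,j}.
$$

These quantities are now known for the pilot units. Let $\widetilde\beta_a$ be the projection of $m^{-1}\sum_{i\in I_a}X_i(\widetilde u_{a,i}-\overline W)$ onto the unit ball. Let $\widetilde\sigma_a^2$ be the mean of $(\widetilde u_{a,i}-\overline W-X_i^\top\widetilde\beta_a)^2$ over $I_a$, and put $\widetilde c=\pi_0\widetilde\beta_1-\pi_1\widetilde\beta_0$.

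*Grouping.* Compare each unit with some pilot units of the other arm, and give it one of $G=O(\log N)$ labels. The label must be a function of the pilot data and of the unit's own arm, covariates and scores against the pilot. Let $p_g$ and $q_h$ be the label proportions among treated and control units. Let $s_{g,h}$ be the standard deviation of the scores in block $(g,h)$, with the block size as divisor, and put

$$
\Sigma=\sum_{g,h}p_gq_hs_{g,h}\le\tfrac12 .
$$

*Sampling.* In each nonempty block, draw $\lceil N^{1/2}\rceil$ pairs with replacement and compute their empirical standard deviation $\widetilde s_{g,h}$. Put $\widetilde\Sigma=\sum p_gq_h(\widetilde s_{g,h}+\eta)$. Then draw

$$
n_{g,h}=\big\lceil\rho Np_gq_h(\widetilde s_{g,h}+\eta)/\widetilde\Sigma\big\rceil
$$

fresh pairs with replacement, and call their mean score $\overline W_{g,h}$. Define

$$
\widetilde\lambda=\sum_{g,h}p_gq_h\overline W_{g,h},\qquad \widetilde\lambda^*=\widetilde\lambda-D^\top\widetilde c .
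$$

The pilot and sampling stages together use at most $\rho N+o(N)$ comparisons.

**Proposition 1.** *Under Conditions 1 and 2, for every grouping rule and uniformly over potential outcomes,*

$$
N\,\mathbb E(\widetilde\lambda^*-\lambda)^2=V^*+\mathbb E(\Sigma^2)/\rho+o(1).
$$

Proposition 1 is proved in §S2. The sampling stage combines blocks of similar units, as in Kong and Zheng (2021), with the allocation of Neyman (1934). The remaining question is how small $\Sigma$ can be made when similarity must be learned from verdicts.

### 3.2 The four minimax rates

**Theorem 1.** *Under Conditions 1 and 2, there are positive constants $C_1,C_2$, depending only on $w$ and $\lim\pi_1$, such that the following hold for all $\kappa\ge1$.*

1. *For type I, $\mathcal R_w(\kappa)=0$ whenever $\kappa\ge C_2$.*
2. *For type II, $C_1e^{-C_2\kappa}\le\mathcal R_w(\kappa)\le C_2e^{-C_1\kappa}$.*
3. *For type III, $C_1\kappa^{-2}\le\mathcal R_w(\kappa)\le C_2\kappa^{-2}$.*
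4. *For type IV, $C_1\kappa^{-1}\le\mathcal R_w(\kappa)\le(4\kappa)^{-1}$.*

Theorem 1 is proved in §§S3–S4. It has three notable consequences. First, intermediate orders such as $\kappa^{-3/2}$ or $\kappa^{-3}$ never occur. Second, the exponent for type III does not depend on the outcome dimension or the VC dimension. Third, a small change of rule can change the type. Adding any positive margin to the first tier of a lexicographic rule on $\mathbb R^2$ turns an exponential rate into a quadratic one.

For type III, each unit is compared with the same $r$ *landmarks*, namely the first $r$ pilot units of the other arm. Its label is the resulting vector of scores. Related partitions appear in regularity lemmas for bounded VC dimension (Alon et al., 2007; Lovász and Szegedy, 2010). Without large diagonals, almost every label can be found with $O(\log r)$ comparisons, by a halving argument in the spirit of Hegedüs (1995).

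### 3.3 Ordered comparison functions and the efficiency guarantee

For ordered $w$, one comparison nearly decides whether a unit's score reaches a given level $t$. The *level test* for a treated unit $i$ is as follows. Answer yes if all values $\widetilde u_{1,\cdot}$ in $I_1$ are at least $t$, and no if all are below $t$. Otherwise, let $i_-\in I_1$ have the largest value below $t$, and let $i_+\in I_1$ have the smallest value at least $t$. Take the first $j\in I_0$ with $W_{i_-,j}<W_{i_+,j}$, and answer yes exactly when $W_{i,j}>W_{i_-,j}$. For controls, interchange the two indices.

The *bisection rule* uses $k$ level tests to assign each unit to a dyadic subinterval of $[0,1]$ of length $2^{-k}$.

**Theorem 2.** *Suppose Conditions 1 and 2 hold and $w$ is ordered and not categorical. For every $\kappa\ge1$,*

$$
\frac{\Delta^2}{3e^2}\,4^{-\kappa}\le\mathcal R_w(\kappa)\le\frac{16}{3}\,4^{-\kappa}.
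$$

*The upper bound is achieved with the bisection rule. For the Mann–Whitney score on $\mathbb R$, the lower bound holds with $1$ in place of $\Delta$.*

Theorem 2 is proved in §§S5–S6. An average unit takes part in $2\kappa$ comparisons, so one might hope for the rate $16^{-\kappa}$. The lower bound rules this out. Its proof uses a discrete form of the transfer map of Stanley (1986), whose poset polytopes also underlie the entropy approach to sorting of Kahn and Kim (1995).

The upper bound is absolute, and it can exceed the calibrated variance when the covariates are strongly prognostic. The *guided rule* addresses this. For a unit in arm $a$, proceed as follows.

1. Put $\ell_a=\widetilde\sigma_a+1/\log N$. Truncate the prediction $\overline W+X_i^\top\widetilde\beta_a$ to $[0,1]$, and apply the level test at the nearest multiple of $\ell_a$.
2. Move in steps of $\ell_a$, upward after a yes and downward after a no, until the answer changes.
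3. Bisect the last step $k$ times, and use the final interval as the label.

Starting a search at a predicted position is a familiar device in sorting with predictions (Bai and Coester, 2023). Here the step length is the residual scale that determines $V_\gamma$.

**Theorem 3.** *Suppose Conditions 1 and 2 hold, $w$ is ordered, and $\kappa\ge4$ is an integer. With the guided rule, $k=\kappa-4$ and $\rho=1/2$, the procedure has budget $\kappa$. Uniformly over potential outcomes, $\Sigma^2/\rho\le2^{7-2\kappa}V_\gamma+o_{\mathbb P}(1)$ and*

$$
N\,\mathbb E(\widetilde\lambda^*-\lambda)^2\le V^*+2^{7-2\kappa}\,V_\gamma+o(1).
$$

Theorem 3 is proved in §S5. The factor $2^{7-2\kappa}$ does not depend on the rule, the allocation, the treatment effects or the strength of the covariates. No linear model is assumed, and the procedure does not need to know $w$.

### 3.4 Why the guarantee fails for common multivariate rules

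**Proposition 2.** *Suppose Conditions 1 and 2 hold and $w$ has large diagonals. For any finite $C$ and $\kappa$, no procedure with budget $\kappa$ satisfies $N\,\mathbb E(T-\lambda)^2\le CV_\gamma+o(1)$ uniformly over potential outcomes.*

Proposition 2 is proved in §S7. Since $V^*\le V_\gamma$, it also excludes a constant multiple of $V^*$. On a diagonal of order $K$, the all-pairs variance target is $O(K^{-2})$, while only about one comparison in $K$ finds a new exceptional pair.

## 4 Variance estimation and statistical inference

The variance estimator needs no further comparisons. Put

$$
\widetilde V=\frac{\widetilde\sigma_1^2}{\pi_1}+\frac{\widetilde\sigma_0^2}{\pi_0}+\frac{\widetilde\Sigma^2}{\rho}.
$$

**Theorem 4.** *Suppose Conditions 1 and 2 hold and $\liminf V^*>0$. For every grouping rule,*

$$
\frac{N^{1/2}(\widetilde\lambda^*-\lambda)}{(V^*+\Sigma^2/\rho)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \widetilde V=V_\gamma+\Sigma^2/\rho+o_{\mathbb P}(1).
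$$

*Hence $\widetilde\lambda^*\pm z_{1-\alpha/2}(\widetilde V/N)^{1/2}$ has asymptotic coverage at least $1-\alpha$.*

**Corollary 1.** *If in addition $w$ is ordered, use the procedure of Theorem 3 with $\kappa=7$. The length of this interval, divided by that of the all-pairs interval of Chen and Li (2026), is at most $(129/128)^{1/2}+o_{\mathbb P}(1)$, where $(129/128)^{1/2}<1.004$.*

Both results are proved in §S8. The only source of asymptotic conservatism is $V_\gamma-V^*$, which is already present with all pairs.

## 5 Numerical illustration

Consider the Mann–Whitney score with equal allocation, distinct outcomes and no treatment effect. Suppose the covariates explain a limiting fraction $R^2$ of the variance of the ranks. Then $V^*=V_\gamma\to(1-R^2)/3$.

Uniformly sampled pairs add $1/(4\kappa)$ to this variance, by Proposition 1 with one label. Averaging $2\kappa$ independent random matchings of the two arms adds $1/(12\kappa)$, by the variance formula of Hoeffding (1951). Bisection with $k=\kappa-1$ and $\rho=1$ adds at most $4^{1-\kappa}$, by §S5. Table 2 evaluates these formulas and involves no simulation.

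**Table 2.** Limiting excess risk as a percentage of $V^*$, at $\kappa=7$.

| Design | $R^2=0$ | $R^2=0.5$ | $R^2=0.9$ | $R^2=0.99$ |
|---|---|---|---|---|
| Uniform pairs | 10.7 | 21.4 | 107 | 1071 |
| Random matchings | 3.6 | 7.1 | 35.7 | 357 |
| Bisection, upper bound | 0.08 | 0.15 | 0.74 | 7.4 |
| Guided, upper bound | 0.79 | 0.79 | 0.79 | 0.79 |

Bisection has the better bound unless the covariates are very strong. Of the four rows, only that of the guided rule stays bounded as $R^2\to1$.

## 6 Discussion

With all pairs available, the first-order theory has the same form for every comparison function. Under a budget, the combinatorial structure of the function determines the attainable precision. Ordered rules can retain nearly the whole benefit of covariate adjustment at a fixed cost per unit, and rules with large diagonals cannot do so in every population.

The results have three limits. First, they are asymptotic. The tuning sequences were chosen to simplify the proofs, and the $o(N)$ overhead can be large at moderate $N$, where sorting all units may be preferable for an ordered rule. Second, the lower bounds assume that outcomes are seen only through between-arm scores. They need not apply if within-arm comparisons or separate component verdicts are available. Third, the verdicts are deterministic. Noisy judges, and the exact constant in Theorem 2, are left open.

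## Supplementary material

Unless a prior or a sequence of populations is specified, order terms are uniform over potential outcomes. We use two results of Hoeffding (1963). The mean of $n$ draws from a population in $[0,1]$, with or without replacement, deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. The expectation of a convex function of the sample sum is no larger without replacement than with replacement.

### S1 Preliminary lemmas

For $i$ in arm $a$, let $\widehat u_{a,i}$ be its average score against the whole opposite arm.

**Lemma S1.** *With probability $1-O(\eta)$, the following hold for both arms.*

*(a) Every $i$ in arm $a$ has $|\widetilde u_{a,i}-u_{a,i}|\le\eta$ and $|\widehat u_{a,i}-u_{a,i}|\le\eta$.*

*(b) An interval containing no $\widetilde u_{a,i}$ with $i\in I_a$ contains $\widetilde u_{a,i}$ for at most a fraction $2\eta$ of arm $a$.*

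*(c) We have $\|\widetilde\beta_a-\beta_a\|+|\widetilde\sigma_a-\sigma_a|=O(\eta^{1/2})$. The mean of $|\widetilde u_{a,i}-\overline W-X_i^\top\widetilde\beta_a|$ over arm $a$ is at most $\sigma_a+O(\eta^{1/2})$.*

*Proof.* Given $A_i=a$, both $I_{1-a}$ and the opposite arm are simple random samples of the other $N-1$ units. Since $m\eta^2\ge N^{1/8}$, Hoeffding's inequality and a union bound give (a).

Given the assignment and $I_{1-a}$, the sample $I_a$ is a simple random sample of arm $a$. A union bound over at most $N$ thresholds shows that the empirical distribution functions of $\widetilde u_{a,\cdot}$ in $I_a$ and in the arm differ by at most $\eta$, with the required probability. This gives (b).

Both $I_a$ and arm $a$ are simple random samples of the population. The variables $u_{a,i}$, $X_i(u_{a,i}-\lambda)$, $\|X_i\|^2$ and $e_{a,i}^2$ have bounded second moments. By Chebyshev's inequality, their means over either sample are within $\eta$ of their population means, except with probability $O(N^{-1/8})$. Together with (a) and $\|\beta_a\|\le1/2$, this gives $|\overline W-\lambda|\le2\eta$ and $\|\widetilde\beta_a-\beta_a\|=O(\eta)$. On either sample, the fitted residuals therefore differ from $e_{a,i}$ by $O(\eta)$ in root mean square. The root mean square of $e_{a,i}$ on either sample is $\sigma_a+O(\eta^{1/2})$, which proves (c). ∎

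**Lemma S2.** *Changing the labels of at most a fraction $\zeta$ of each arm changes $\Sigma$ by at most $G^2(2\zeta)^{1/2}$.*

*Proof.* We have

$$
(p_gq_hs_{g,h})^2=\frac1{2(N_1N_0)^2}\sum(W_{i,j}-W_{i',j'})^2,
$$

where $i,i'$ range over treated units labelled $g$ and $j,j'$ over controls labelled $h$. At most a fraction $4\zeta$ of all quadruples contain a relabelled unit. The display therefore changes by at most $2\zeta$, and its square root by at most $(2\zeta)^{1/2}$. ∎

### S2 Proof of Proposition 1

Let $\mathcal F$ contain all randomness preceding the final draws. Then $\mathbb E(\widetilde\lambda\mid\mathcal F)=\widehat\lambda$, and

$$
v:=N\operatorname{var}(\widetilde\lambda\mid\mathcal F)=N\sum_{g,h}\frac{(p_gq_hs_{g,h})^2}{n_{g,h}}.
$$

The Cauchy–Schwarz inequality and the definition of $n_{g,h}$ give

$$
\frac{N\Sigma^2}{\rho N+G^2}\le v\le\frac{\widetilde\Sigma}{\rho}\sum_{g,h}\frac{p_gq_hs_{g,h}^2}{\widetilde s_{g,h}+\eta}\le\frac1{\rho\eta}.
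$$

Apply Hoeffding's inequality with $t=\eta^2/3$ to the first two moments in each block. Except with probability $4G^2\exp(-2N^{1/4}/9)$, every block has $|\widetilde s_{g,h}-s_{g,h}|\le\eta$. In that case $\Sigma\le\widetilde\Sigma\le\Sigma+2\eta$ and $v\le\Sigma(\Sigma+2\eta)/\rho$. Thus

$$
\mathbb E|v-\Sigma^2/\rho|\to0,\qquad\widetilde\Sigma=\Sigma+o_{\mathbb P}(1).\tag{2}
$$

Now write

$$
\widetilde\lambda^*-\lambda=\{\widehat\lambda(c^*)-\lambda\}+(\widetilde\lambda-\widehat\lambda)-D^\top(\widetilde c-c^*).\tag{3}
$$

The first two terms are centered and uncorrelated. Condition 1 and comparison with sampling with replacement give $\mathbb E\|D\|^4=O(N^{-2})$. The vector $\widetilde c-c^*$ is bounded and tends to zero in probability by Lemma S1. The last term of (3) is therefore $o(N^{-1/2})$ in $L^2$. Equations (1) and (2) complete the proof. ∎

### S3 Upper bounds in Theorem 1

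For type IV, use one label and $\rho=\kappa$. For the other types we need two known results.

First, a set of vectors has *Natarajan dimension* at least $d$ if there are $d$ coordinates, with two distinct values specified in each, on which all $2^d$ combinations appear. A subset of $\{1,\dots,L\}^r$ of Natarajan dimension at most $d$ has at most $(L^2r)^d$ elements (Natarajan, 1989).

Second, suppose a random vector $B\in\{0,1\}^n$ is supported on a set of VC dimension at most $d$, and let $B_{-l}$ omit its $l$th coordinate. Haussler (1995) proved that

$$
\sum_{l=1}^n\mathbb E\operatorname{var}(B_l\mid B_{-l})\le d.\tag{4}
$$

Suppose $w$ is not universal. The functions $w(y,\cdot)$ then have finite Natarajan dimension. Otherwise, by the pigeonhole principle, one pair $b\ne b'$ would serve for arbitrarily many coordinates, and $w$ would be universal. The number of score vectors against $r$ opponents is thus polynomial in $r$. Consequently each class $\{1(w(y,\cdot)=b)\}_y$ has finite VC dimension. The same statements hold with the arguments interchanged. Let $d$ bound all these dimensions.

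*Type III.* Label units by their scores against $r$ landmarks, and condition on the assignment. In $L^2$ of the uniform distribution on $\mathcal S$, let $\Pi_1$ average rows with the same label, and let $\Pi_0$ do the same for columns. These are commuting orthogonal projections, so

$$
\Sigma^2\le\sum p_gq_hs_{g,h}^2=\|W-\Pi_1\Pi_0W\|^2\le\|W-\Pi_1W\|^2+\|W-\Pi_0W\|^2 .
$$

Fix a value $b$ and put $B_{i,j}=1(W_{i,j}=b)$. Let $j_1,\dots,j_{r+1}$ be the first $r+1$ pilot controls. The residual $B-\Pi_1B$ vanishes on the landmark columns, and $j_{r+1}$ is uniform on the other columns. The label of $i$ also determines $B_{i,j_1},\dots,B_{i,j_r}$. Hence

$$
\mathbb E\|B-\Pi_1B\|^2\le\mathbb E\operatorname{var}(B_{i,j_{r+1}}\mid B_{i,j_1},\dots,B_{i,j_r})\le\frac d{r+1}.
$$

The variance here is over a uniform treated unit $i$, with the columns fixed. The last step uses (4) and the exchangeability of $j_1,\dots,j_{r+1}$. Minkowski's inequality over the $L$ values, and the same argument for $\Pi_0$, give

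$$
\mathbb E(\Sigma^2)\le\frac{2L^2d}{r+1}.\tag{5}
$$

Grouping costs $rN$ comparisons. With $r=\lfloor\kappa/2\rfloor$ and $\rho=\kappa/2$, Proposition 1 gives $\mathcal R_w(\kappa)\le8L^2d/\kappa^2$.

*Types I and II.* Choose $s$ such that no diagonal of order $s$ occurs. Let $\mathcal H$ be a set of at least two attainable score vectors against the landmarks. We claim that some comparison eliminates at least a fraction $1/(2sL^2)$ of $\mathcal H$, whatever its verdict.

Let $v_l$ be a most frequent value of coordinate $l$, and put $\mathcal H_l=\{x\in\mathcal H:x_l\ne v_l\}$. These sets cover all but at most one member of $\mathcal H$, and hence at least half of it. Take a minimal subfamily with the same union, and let $t$ be its size. Each of its sets $\mathcal H_l$ contains a vector $x^{(l)}$ that lies in none of the others. At least $t/L^2$ indices share the same pair $(v_l,x^{(l)}_l)$, and their vectors and coordinates form a diagonal. Thus $t<sL^2$, so some $\mathcal H_l$ has at least $|\mathcal H|/(2sL^2)$ members. Since $v_l$ is most frequent, any verdict on landmark $l$ leaves at most $|\mathcal H|-|\mathcal H_l|$ candidates. This proves the claim.

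Start from the catalogue of vectors shown by the pilot units of the unit's own arm, and apply the claim until at most one candidate remains. Use that candidate as the label, or an extra label if none remains. The catalogue has at most $(L^2r)^d$ members, so this takes at most $C\log(r+1)$ comparisons, where $C$ depends only on $w$.

Every unit whose vector is in the catalogue receives its landmark label. A vector of frequency $p$ is missed by the pilot with probability at most $(1-p)^m$. The expected fraction of mislabelled units is therefore at most $L^r/m\to0$. By Lemma S2, (5) holds up to $o(1)$.

For type II, take $r+1=\lfloor e^{\kappa/(2C)}\rfloor$ and $\rho=\kappa/2$. For type I, the size of the catalogue is bounded independently of $r$, so the cost per unit is at most some $\kappa_0$. For $\kappa>\kappa_0$, take $\rho=\kappa-\kappa_0$ and let $r\to\infty$ to obtain $\mathcal R_w(\kappa)\le0$. Constant outcomes have $V^*=0$, so also $\mathcal R_w(\kappa)\ge0$. ∎

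### S4 Lower bounds in Theorem 1

*Reduction to estimating $\widehat\lambda$.* Let $\mu,\nu$ be positive probability vectors on finite sets of outcomes. Draw independent Dirichlet vectors $P,Q$ with parameters $N^{1/4}\mu$ and $N^{1/4}\nu$. Then draw all $Y_i(1)$ from $P$ and all $Y_i(0)$ from $Q$, independently. Note that $(P,Q)\to(\mu,\nu)$ in probability. Expectations in this section and in §S6 include this prior.

Up to $O(N^{-1})$, the estimand is the integral of $w$ against the product of the two empirical distributions of potential outcomes. Given the assignment and all observed outcomes, these distributions are independent. Their posterior means are within $O(N^{-3/4})$, in total variation, of the empirical distributions in the two arms. The posterior mean $\lambda_B$ of $\lambda$ therefore equals $\widehat\lambda+O(N^{-3/4})$. By orthogonality,

$$
\mathbb E(T-\lambda)^2-\mathbb E(\widehat\lambda-\lambda)^2=\mathbb E(T-\lambda_B)^2-\mathbb E(\widehat\lambda-\lambda_B)^2 .
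$$

A supremum is at least a prior average, so (1) yields

$$
\limsup_N\,\sup\{N\,\mathbb E(T-\lambda)^2-V^*\}\ge\liminf_NN\,\mathbb E(T-\widehat\lambda)^2,\tag{6}
$$

where only the right side includes the prior.

*Reduction to one unit.* Write $Y_i$ for the observed outcome and $f_\nu(y)=\sum_z\nu(z)w(y,z)$. Then $\widehat\lambda=N_1^{-1}\sum_{A_i=1}f_{\widehat Q}(Y_i)$, where $\widehat Q$ is the empirical distribution in the control arm.

Condition on the assignment, $P$, $Q$, the seed and the control outcomes. A given transcript of pairs and verdicts arises exactly when each treated outcome agrees with the verdicts involving that unit. Given also the transcript, the treated outcomes are therefore independent, and each has law $P$ restricted to its compatible values. Let $v_i$ be the resulting conditional variance of $f_{\widehat Q}(Y_i)$, and define $v_i$ symmetrically for controls. Since $T$ is fixed by the conditioning,

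$$
N_a^2\,\mathbb E(T-\widehat\lambda)^2\ge\mathbb E\sum_{i:A_i=a}v_i,\qquad a=0,1.\tag{7}
$$

A *tree* examines one outcome $Y\sim\mu$ by adaptively reading values $w(Y,z)$, with $z$ in the support of $\nu$ and without repetition. Its *loss* is $\mathbb E\operatorname{var}\{f_\nu(Y)\mid\text{leaf}\}$. Put $k=\kappa/\lim\pi_1$.

**Lemma S3.** *If every tree of mean depth at most $2k$ has loss at least $\varepsilon$, then $\mathcal R_w(\kappa)\ge\varepsilon/2$.*

*Proof.* Every tree satisfies

$$
\text{loss}+\frac{\varepsilon}{2k}\times\text{mean depth}\ge\varepsilon .
$$

There are finitely many trees, and the left side is continuous in $(\mu,\nu)$. The inequality thus holds at $(P,\widehat Q)$, for all trees at once, up to an error tending to zero in $L^1$.

Fix the conditioning variables above, other than the transcript, and fix all treated outcomes except $Y_i$. After repeated questions are deleted, the comparisons involving $i$ form a tree. Its loss at $(P,\widehat Q)$ is the conditional mean of $v_i$. Each comparison involves one treated unit, so the expected depth, averaged over treated units, is at most $k+o(1)$. Hence $N_1^{-1}\mathbb E\sum_{A_i=1}v_i\ge\varepsilon/2-o(1)$. Now apply (6) and (7). ∎

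It remains to choose $\mu$ and $\nu$. Consider any tree of mean depth at most $2k$.

*Type IV.* Put $K=\lceil4k\rceil$. Let $\nu$ be uniform on $K$ outcomes, and let $\mu$ be uniform on $2^K$ outcomes realizing all vectors in $\{b,b'\}^K$. At a leaf of depth $t$, the unread entries are independent and uniform. The conditional variance is thus at least $\Delta^2(K-t)/(4K^2)$, and we may take $\varepsilon=\Delta^2/(8K)$.

*Type III.* Put $K=\lceil8k\rceil$ and take a diagonal of order $2K$. Let $\mu$ be uniform on all its rows and $\nu$ on its first $K$ columns. The last $K$ rows have $f_\nu=b$ and all reach the same leaf. They have mass $1/2$, so this leaf has depth at most $4k$. It therefore also contains at least $K/2$ of the other rows, on which $f_\nu=b+(b'-b)/K$. These rows have mass $x\ge1/4$, so the leaf contributes at least

$$
\frac{x/2}{x+1/2}\cdot\frac{\Delta^2}{K^2}\ge\frac{\Delta^2}{6K^2}=:\varepsilon .
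$$

*Type II.* Put $K=\lceil4L^{4k}\rceil$, and let $\mu$ be uniform on $K$ outcomes with distinct functions $w(y,\cdot)$. At most $K-1$ opponents suffice to distinguish them. Give these opponents independent uniform weights in $(0,1)$. For any two rows, the weighted sums differ by less than $\Delta/K^2$ with probability at most $2/K^2$. By a union bound, some choice of weights separates all pairs. After normalization it gives a $\nu$ for which the $K$ values of $f_\nu$ are at least $\Delta/K^3$ apart.

By Markov's inequality, at least $K/2$ rows reach leaves of depth at most $4k$. There are at most $L^{4k}\le K/4$ such leaves. In each, at most one row is closer than $\Delta/(2K^3)$ to the leaf mean. We may therefore take $\varepsilon=\Delta^2/(16K^6)$.

Lemma S3 gives the three lower bounds. ∎

### S5 The upper bound in Theorem 2 and the proof of Theorem 3

**Lemma S4.** *Let a matrix have entries in $[0,1]$ that are nondecreasing in both indices. If its row means have range $x$ and its column means have range $y$, then its entries have standard deviation at most $(x+y)/2$.*

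*Proof.* First let the entries be binary. Consider the last entry of the first row and the first entry of the last row. If they differ, then $x=1$ or $y=1$, and the claim holds. If both are zero, the first row and first column vanish. Every entry equal to one then lies in a column that ends in one and in a row that ends in one. The mean is at most $xy$, so the standard deviation is at most $(xy)^{1/2}\le(x+y)/2$. If both are one, apply this argument to the complement with its indices reversed.

In general, write $W=\int_0^11(W>t)\,dt$. The standard deviation is a seminorm. Each range is a last mean minus a first mean, and so is linear on these matrices. Integrating the binary inequality proves the lemma. ∎

Let $w$ be ordered. Every block can then be arranged as in Lemma S4, and the extreme rows of a treated group are the same in all its blocks. The $q_h$-weighted sum of the row ranges in those blocks is therefore the range of $\widehat u_{1,\cdot}$ in the group. The same holds for columns. So if $\widehat u_{a,\cdot}$ has range at most $x_a$ in each group of arm $a$, then

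$$
\Sigma\le(x_1+x_0)/2.\tag{8}
$$

Any two rows are pointwise comparable. Thus $\widetilde u_{1,i}\le\widetilde u_{1,i_-}$ implies $W_{i,j}\le W_{i_-,j}$ for all $j\in I_0$. Likewise, $\widetilde u_{1,i}\ge\widetilde u_{1,i_+}$ implies $W_{i,j}\ge W_{i_+,j}$. The level test therefore decides correctly whether $\widetilde u_{a,i}\ge t$, except on one interval that contains no pilot value. This includes the cases in which all pilot values lie on one side of $t$. Tests at levels outside $(0,1]$ are always correct.

Both rules use $O(\log N)$ possible levels in $(0,1]$ and $O(\log N)$ labels. On the event of Lemma S1, a fraction $O(\eta\log N)$ of units receive any wrong answer. By Lemma S2, correcting their labels changes $\Sigma$ by $o(1)$. In a correctly labelled group, the range of $\widehat u_{a,\cdot}$ exceeds the length of the labelling interval by at most $4\eta$.

For bisection, (8) now gives $\mathbb E(\Sigma^2)\le4^{-k}+o(1)$. Take $k=\lfloor\kappa-1/2\rfloor$ and $\rho=\kappa-k\in[1/2,3/2)$. Then

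$$
\mathcal R_w(\kappa)\le\frac{4^{-k}}\rho=\frac{4^\rho}\rho\,4^{-\kappa}\le\frac{16}3\,4^{-\kappa}.
$$

For the guided rule, on the same event, (8) and the Cauchy–Schwarz inequality give

$$
\Sigma\le2^{-k-1}(\sigma_1+\sigma_0)+o(1)\le2^{-k-1}V_\gamma^{1/2}+o(1).
$$

With $\rho=1/2$ and $k=\kappa-4$, this bound and Proposition 1 give both inequalities of Theorem 3.

It remains to count comparisons. A unit that starts at level $t_0$ and receives correct answers uses at most

$$
k+2+\frac{|\widetilde u_{a,i}-t_0|}{\ell_a}\le k+\frac52+\frac{|\widetilde u_{a,i}-\overline W-X_i^\top\widetilde\beta_a|}{\ell_a}
$$

tests. By Lemma S1(c) and $\eta^{1/2}\log N\to0$, the last ratio averages at most one over the arm for large $N$. No unit ever uses more than $O(\log N)$ tests. Wrong answers and failure of the event of Lemma S1 therefore add $o(N)$ expected comparisons. The budget is $k+7/2+\rho=\kappa$. ∎

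### S6 The lower bound in Theorem 2

We first find a triangular submatrix of any order $K\ge2$. For large $n$, take increasing outcomes $y_1,\dots,y_{n+1}$ with distinct functions $w(y_l,\cdot)$. Choose $z_l$ with $w(y_l,z_l)<w(y_{l+1},z_l)$. Color each pair $k<l\le n$ by the ordered pair $(w(y_k,z_l),w(y_l,z_k))$. Ramsey's theorem gives indices $t_1<\dots<t_{2K}$ whose pairs all have one color $(b,b')$. Monotonicity gives

$$
b=w(y_{t_1},z_{t_2})<w(y_{t_3},z_{t_2})=b'.
$$

Keep the rows $t_1,t_3,\dots$ and the columns $t_2,t_4,\dots$. Entry $(k,l)$ of the resulting matrix is $b'$ if $k>l$ and $b$ otherwise. For the Mann–Whitney score, interlaced outcomes give such a matrix with $b=0$ and $b'=1$.

Use the prior of §S4 with $\mu,\nu$ uniform on these rows and columns. Let $U_i\in\{1,\dots,K\}$ index the observed outcome of unit $i$. Let $\mathcal C$ consist of the assignment, $P$, $Q$ and the seed, and let $\mathcal T$ be the transcript. Given $\mathcal C$, the verdict sequences form a binary prefix code. Their entropy in bits is thus at most their expected length, and

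$$
H(U\mid\mathcal C,\mathcal T)\ge N\{\log_2K-\kappa-o(1)\}.\tag{9}
$$

Given $\mathcal T$ and the outcomes in the opposite arm, the compatible values of $U_i$ form an interval of $n_i$ integers. Call its smallest element $U_i^-$, and put $\xi_i=U_i-U_i^-+1$.

Place treated units at positions $2U_i-1$ and controls at positions $2U_i$, so that each verdict reports which of two units is lower. The endpoint $U_i^-$ depends only on the outcomes of opponents that $\mathcal T$ reports as lower than $i$. This relation has no cycles. Hence $U$ can be recovered recursively from $\xi$, $\mathcal C$ and $\mathcal T$.

A positive integer variable with mean $M$ has entropy at most $\log_2(eM)$, by comparison with the geometric distribution. With $\overline\xi=N^{-1}\sum_i\mathbb E\xi_i$, subadditivity and concavity give

$$
H(U\mid\mathcal C,\mathcal T)\le\sum_iH(\xi_i)\le N\log_2(e\overline\xi).
$$

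By (9), $\overline\xi\ge K2^{-\kappa}/e-o(1)$.

For fixed $K$, the vectors $P,Q$ and the empirical distributions in the two arms all converge to the uniform vector. The conditional laws described before (7) then give, uniformly in $i$,

$$
\mathbb E\xi_i=\frac{\mathbb En_i+1}2+o(1),\qquad \mathbb Ev_i=\frac{(b'-b)^2\,\mathbb E(n_i^2-1)}{12K^2}+o(1).
$$

Add the two inequalities (7). Using $N_1^2+N_0^2\le N^2$, the bound $n_i^2-1\ge(n_i-1)^2$ and Jensen's inequality, we obtain

$$
N\,\mathbb E(T-\widehat\lambda)^2\ge\frac1N\sum_i\mathbb Ev_i\ge\frac{(b'-b)^2(\overline\xi-1)^2}{3K^2}-o(1).
$$

Apply (6), use $b'-b\ge\Delta$, and let $K\to\infty$. ∎

### S7 Proof of Proposition 2

Suppose such a procedure exists. Take a diagonal of order $K+1$, with rows $y_k$ and columns $z_l$. Fix the control potential outcomes, spread as evenly as possible over $z_1,\dots,z_K$. Independently for each unit, let $Y_i(1)$ be uniform on $y_1,\dots,y_K$ with probability $\theta\in[1/2,2/3]$, and let it be $y_{K+1}$ otherwise.

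Since $\sigma_a^2\le N^{-1}\sum_i(u_{a,i}-b)^2$, we have $\mathbb EV_\gamma\le1/(\pi_1\pi_0K^2)+o(1)$. Also

$$
\lambda=b+(b'-b)\overline\theta/K+O(N^{-1}),
$$

where $\overline\theta$ is the fraction of units with $Y_i(1)\ne y_{K+1}$. It follows that $\widehat\theta=K(T-b)/(b'-b)$ satisfies $N\,\mathbb E(\widehat\theta-\theta)^2\le C'$ for large $N$, uniformly in $\theta$. The constant $C'$ does not depend on $K$.

Put $h=4(C'/N)^{1/2}$. By Markov's inequality, $\widehat\theta$ distinguishes $\theta=1/2$ from $\theta=1/2+h$ with both error probabilities at most $1/4$. The two joint laws of assignment, seed and transcript are thus at total variation distance at least $1/2$.

Given the past, a verdict is either already determined or equals $b'$ with probability $p_\theta=\theta/(K-n\theta)$. Here $n<K$ is the number of outcomes already excluded for the treated unit. We have $1/(2K)\le p_\theta\le2/3$ and $|\partial p_\theta/\partial\theta|\le9/K$. The Kullback–Leibler divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/\{p'(1-p')\}$. Each verdict therefore contributes at most $486h^2/K$.

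By the chain rule, the total divergence is at most $486\cdot16\,C'\kappa/K+o(1)$. For large $K$, this contradicts Pinsker's inequality. ∎

### S8 Proofs of Theorem 4 and Corollary 1

We first separate the pilot $\mathcal P=(I_1,I_0)$ from the assignment. Let $A'$ be a complete randomization independent of $\mathcal P$. Overwrite its entries on the pilot, and restore the arm sizes by switching uniformly chosen non-pilot units from the overfull arm. By symmetry, the result $A$ has the correct conditional law given $\mathcal P$. It differs from $A'$ in at most $3m$ places.

Let $Z=N^{1/2}\{\widehat\lambda(c^*)-\lambda\}$, and let $Z'$ be its value at $A'$. The switch changes $\widehat\lambda$ by $O(m/N)$. By Hölder's inequality and Condition 1, it changes $D$ by $O\{(m/N)^{3/4}\}$. Hence $Z-Z'=o(1)$.

Given $\mathcal P$, the label that a unit would receive in either arm is fixed. Pilot units may be given arbitrary labels in the other arm. We have $(p_gq_hs_{g,h})^2=M_0M_2-M_1^2$, where $M_r$ is the average over $\mathcal S$ of $W_{i,j}^r$ times the indicator of block $(g,h)$. Replacing $A$ by $A'$ changes $M_r$ by $O(m/N)$. After this replacement its variance given $\mathcal P$ is $O(N^{-1})$, by (1). There is therefore a bounded function $\Sigma_0$ of $\mathcal P$ with

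$$
\mathbb E|\Sigma-\Sigma_0|=O(G^2N^{-1/4})=o(1).
$$

Put $\tau^2=V^*+\Sigma_0^2/\rho$, which is bounded away from zero and infinity. Given $\mathcal F$, the variable $N^{1/2}(\widetilde\lambda-\widehat\lambda)$ is a sum of independent centered terms. Each is at most $2/(\rho\eta N^{1/2})=o(1)$ in absolute value. Their total variance is $\Sigma_0^2/\rho+o_{\mathbb P}(1)$ by (2). Expanding the conditional characteristic function and using (3), we find

$$
\mathbb E\exp\left\{\frac{\mathrm itN^{1/2}(\widetilde\lambda^*-\lambda)}\tau\right\}=\mathbb E\exp\left\{\frac{\mathrm itZ'}\tau-\frac{t^2\Sigma_0^2}{2\rho\tau^2}\right\}+o(1).
$$

The variable $Z'$ is independent of $\Sigma_0$ and $\tau$. By the limit theorem quoted in §2.1, its characteristic function at $s$ is $\exp(-s^2V^*/2)+o(1)$, uniformly for bounded $s$. The right side thus tends to $e^{-t^2/2}$. Replacing $\Sigma_0$ by $\Sigma$ gives the first claim.

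Lemma S1(c) and (2) give the expansion of $\widetilde V$, and coverage follows from $V_\gamma\ge V^*$. For Corollary 1, Theorem 3 gives $\widetilde V\le(129/128)V_\gamma+o_{\mathbb P}(1)$. The all-pairs variance estimator is $V_\gamma+o_{\mathbb P}(1)$, and $V_\gamma$ is bounded away from zero. ∎
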